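# The number of Lagrangian minimizations in convex optimization: an exterior-point method and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many minimizations of the classical Lagrangian plus an explicit convex term are needed to solve a high-dimensional convex program with $p$ inequality constraints. Let the data be $G$-Lipschitz and let a solution lie within distance $R$ of the starting point. We construct an exterior-point method that reaches accuracy $\varepsilon\le GR$ after $O(\sqrt p\,\ln(2pGR/\varepsilon))$ minimizations, each with a quadratic added term. No smoothness, self-concordance or constraint qualification is assumed. For $p\ge81$, $p^2\le GR/\varepsilon\le e^{\sqrt p}$ and large dimension, no method of this type, even a randomized one, does better by more than a constant factor. If each minimization is confined to a ball of radius $r$ and bounds for the Lagrange multipliers are known, an accelerated method needs $\sqrt p+(R/r)^{2/3}$ minimizations, up to logarithmic factors. Both terms are necessary for small $\varepsilon$ and large dimension.

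**Keywords** Exterior-point method · Multipliers method · Modified barrier · Oracle complexity · Lower bounds

## 1 Introduction

The exterior-point method (EPM) of Griva and Polyak [6] makes one primal–dual Newton step per update of the Lagrange multipliers. Under the standard second-order conditions it converges locally with Q-order 1.5. It was designed to avoid a weakness of the classical multipliers methods: they converge fast only for a large penalty parameter, and a large parameter shrinks the region where Newton's method works. Once the dual variables are eliminated, the EPM step is a Newton step for

$$L(x,\lambda)+q(x), \tag{1}$$

where $L$ is the classical Lagrangian and $q$ is a convex quadratic. All large parameters are placed in $q$, where they do not affect the variation of the Hessian.

This suggests a global question. How many functions of the form (1) must be minimized to solve a convex problem with $p$ constraints from an arbitrary starting point? Some restriction of this kind is essential, since one minimization of an exact penalty function already solves the problem. With $q=0$, a cutting-plane method [17] applied to the dual problem needs on the order of $p\ln(1/\varepsilon)$ minimizations.

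We show that the answer is $\sqrt p\,\ln(1/\varepsilon)$. An exterior-point method attains this bound for arbitrary convex Lipschitz data (Theorem 1). In high dimension, and for the range of accuracies given in the abstract, the bound cannot be improved even if randomization and arbitrary strictly convex terms $q$ are allowed (Theorem 3).

Newton's method is reliable only near the current point, so we also consider minimizations confined to balls of radius $r$. Given bounds for the multipliers, the cost of the constraints and the cost of this confinement add up rather than multiply (Theorem 2). For data with stable Hessians the result bounds the number of Hessian evaluations and matrix decompositions. For example, if the data are quasi-self-concordant with constant $M$, this number is $\sqrt p+(MR)^{2/3}$ up to logarithmic factors, and the accuracy enters only through the logarithms.

The factor $\sqrt p$ is familiar from path-following methods [12,14], which require a self-concordant barrier for the feasible set. The closest result to Theorem 1 known to us is the proximal path-following method [16]. It keeps a general convex objective in its subproblems, but still requires such a barrier. Minimizing the Lagrangian together with linearized constraints goes back to Robinson [15], and the aggregation of linearizations comes from bundle methods [8]. Without constraints, the bound $(R/r)^{2/3}$, its optimality, and its use for stable Hessians are due to Carmon et al. [4], who build on the acceleration scheme of Monteiro and Svaiter [10].

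For smooth constraints with Lipschitz Hessians, Hamad and Hinder [7] obtain $\tilde O(\varepsilon^{-2/3})$ Newton steps from a strictly feasible point. Doikov and Nesterov [5] obtain about $\varepsilon^{-1/3}$ steps whose subproblems retain the constrained or composite structure. A barrier and proximal extragradient steps are combined in [9]. Our lower bound uses the standard random rotation of a chain of coordinates (see [18]). The added device is to hide the links of the chain among many identical constraints.

Section 2 fixes the problem and the computational model. Section 3 introduces the update shared by the two methods, which are analyzed in Sects. 4 and 5. The lower bounds are proved in Sect. 6, and Sect. 7 discusses the scope of the results.

## 2 Statement of the problem and basic assumptions

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $c_1,\dots,c_p:\mathbb R^n\to\mathbb R$ be concave, $p\ge1$. The problem is

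$$f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,p\}, \tag{$\mathcal P$}$$

and its Lagrangian is $L(x,\lambda)=f(x)-\sum_i\lambda_ic_i(x)$. Linear equations can be included by replacing $\mathbb R^n$ with the affine subspace they define. Norms are Euclidean, $B(y,r)$ is a closed ball, and $\nabla$ also denotes a subgradient or a supergradient.

**Assumption A** A point $x^0$ and numbers $R,G>0$ are given. Problem $(\mathcal P)$ has a solution $x^*\in B(x^0,R)$, and all subgradients of $f$ and $-c_i$ at points of $Q=B(x^0,5R)$ have norm at most $G$.

The point $x^0$ need not be feasible. For $0<\varepsilon\le GR$, an *$\varepsilon$-solution* is a point $x\in Q$ with

$$f(x)\le f^*+\varepsilon,\qquad c_i(x)\ge-\varepsilon,\quad i=1,\dots,p.$$

A method learns about the data only through the following operation.

**Definition** In a *Lagrangian minimization* the method chooses multipliers $m_0,\dots,m_p\ge0$, a ball $B(y,r)\subset Q$, and a closed strictly convex function $q:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is finite somewhere in this ball. It receives

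$$x^+=\operatorname{argmin}\Big\{m_0f(x)-\sum_{i=1}^pm_ic_i(x)+q(x)\ \Big|\ x\in B(y,r)\Big\}, \tag{2}$$

together with the values and subgradients of $f$ and of each $-c_i$ at $x^+$. If $q$ is differentiable and $x^+$ is interior to the ball, the subgradients returned satisfy the stationarity equation of (2).

Such subgradients exist by the sum rule. We count only Lagrangian minimizations. Evaluating the data at a point is a special case, with $q$ the indicator of that point. Our methods use only strongly convex quadratics $q$.

Theorems are stated in the original units. In the methods and in all proofs we translate and scale so that

$$x^0=0,\qquad R=G=1.$$

This replaces $\varepsilon$ by $\varepsilon/(GR)$ and $r$ by $r/R$, and leaves the Lagrange multipliers unchanged.

## 3 Affine majorants and the multipliers update

For each concave constraint function $c$ we keep a multiplier $u>0$ and an affine function $\ell\ge c$. The modified barrier transformation $\psi(t)=\ln(1+t)$ of [13] is applied to $\ell$ instead of $c$. For a shift $\sigma>0$ and a weight $\gamma>0$, the rule $u=(\gamma/\sigma)\psi'(\ell(x)/\sigma)$ reads

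$$\ell(x)+\sigma=\gamma/u.$$

This form also makes sense for $\sigma=0$. At a new point $x^+$ we write $u^+=u(1+d)$ and linearize in $d$, which gives

$$u\,(\ell(x^+)+\sigma)=\gamma(1-d). \tag{3}$$

Let $T(\xi)=c(x^+)+\langle\nabla c(x^+),\xi-x^+\rangle$ be the tangent at $x^+$, and let $m$ be the multiplier of $c$ in the minimization that produced $x^+$. The update is

$$u^+=u(1+d),\qquad u^+\ell^+=mT+(u^+-m)\ell. \tag{4}$$

**Lemma 1** *Suppose that (3) holds and $0<m\le u^+$. Put $\varphi=\ell(x^+)-c(x^+)\ge0$. Then $\ell^+\ge c$ and*

$$u^+\ell^+-u\ell=ud\,\ell-m(\ell-T), \tag{5}$$

$$u^+\big(\ell^+(x^+)-c(x^+)\big)=(u^+-m)\varphi, \tag{6}$$

$$\gamma-u^+\big(\ell^+(x^+)+\sigma\big)=\gamma d^2+m\varphi. \tag{7}$$

*Proof* The function $\ell^+$ is a convex combination of two majorants of $c$, and (5) restates (4). Since $T(x^+)=c(x^+)$, we have $u^+\ell^+(x^+)=u^+\ell(x^+)-m\varphi$. This gives (6). It also gives (7), because $u^+(\ell(x^+)+\sigma)=\gamma(1-d^2)$ by (3). □

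## 4 Exterior-point multipliers method

We introduce a scalar variable $t$ and put $w=(x,t)$, $K=3/\varepsilon$ and $P=p+2$. Consider the concave functions

$$C_0(w)=t-f(x),\qquad C_i(w)=t-f(x)+Kc_i(x)\quad(1\le i\le p),\qquad C_{p+1}(w)=1-\|x\|^2.$$

All of them are nonnegative at $w^*=(x^*,f^*)$. In this section sums run over $i=0,\dots,p+1$ unless indicated otherwise.

The method keeps a point $w$, a scaling parameter $k>0$, multipliers $u_i>0$, and affine majorants $\ell_i\ge C_i$, each a convex combination of tangents. Let

$$\rho_i=1-u_i\ell_i(w),\qquad \delta_i=\ell_i(w)-C_i(w).$$

We maintain the relations

$$\sum_iu_i\nabla\ell_i=(0,k),\qquad \sum_i|\rho_i|\le\frac1{16},\qquad \sum_iu_i\delta_i\le\frac1{48}. \tag{8}$$

To start, take $w=(0,t)$ with $t$ such that $\min_{i\le p}C_i(w)=32(p+1)/\varepsilon$. For $i\le p$ let $\ell_i$ be a tangent to $C_i$ at $w$, and let $u_i=1/C_i(w)$. Define $v$ and $k$ by

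$$\sum_{i\le p}u_i\nabla\ell_i=(-v,k).$$

Since $1+K\le4/\varepsilon$, we have $\|v\|\le1/8$. Also $k\ge\varepsilon/(32(p+1))$. Finally, put

$$u_{p+1}=1,\qquad \ell_{p+1}(x,t)=1+\|v\|^2/4+\langle v,x\rangle,$$

which is the tangent to $C_{p+1}$ at $x=-v/2$. The only residuals that can be nonzero are $-\rho_{p+1}=\delta_{p+1}=\|v\|^2/4\le1/256$. Hence (8) holds.

Let $\eta=1/(12\sqrt P)$. One step consists of three operations.

1. Put $k^+=(1+\eta)k$, $\bar u_i=(1+\eta)u_i$ and $m_i=\frac34\bar u_i$. Define the affine functions $d_i(\cdot)=1-\bar u_i\ell_i(\cdot)$.
2. Find the minimizer $w^+$ of
$$\Psi(\cdot)=\sum_im_i\big(\ell_i(\cdot)-C_i(\cdot)\big)+\frac12\|d(\cdot)\|^2. \tag{9}$$
3. Apply (4) to each pair $(\bar u_i,\ell_i)$ with $d_i=d_i(w^+)$, using subgradients for which $\nabla\Psi(w^+)=0$.

The method stops when $k\ge(p+3)/\varepsilon$.

**Theorem 1** *Under Assumption A the method finds an $\varepsilon$-solution after one evaluation of the data at $x^0$ and at most*

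$$\left\lceil26\sqrt{p+2}\,\ln\frac{6(p+2)GR}{\varepsilon}\right\rceil$$

*Lagrangian minimizations, each with a strongly convex quadratic $q$.*

*Proof* The first sum in (9) does not depend on $t$, and the second term is a convex quadratic that is strictly convex in $t$. Eliminating $t$ leaves a nonnegative combination of $f,-c_1,\dots,-c_p$ plus a quadratic. This quadratic is strongly convex because of $C_{p+1}$. Thus $w^+$ exists and is unique.

Suppose that (8) holds. Since $d_i(w)=(1+\eta)\rho_i-\eta$ and $\eta\le1/12$,

$$\Psi(w^+)\le\Psi(w)\le\frac34\cdot\frac{13}{12}\cdot\frac1{48}+\frac12\Big(\frac{13}{12}\cdot\frac1{16}+\frac1{12}\Big)^2<\frac1{32}.$$

With $\varphi_i=\ell_i(w^+)-C_i(w^+)$ this gives

$$\|d\|^2+\frac32\sum_i\bar u_i\varphi_i\le\frac1{16}.$$

In particular $|d_i|\le1/4$, so $m_i\le u_i^+$. Lemma 1 applies with $\gamma=1$ and $\sigma=0$. By (7) and (6),

$$\sum_i|\rho_i^+|=\|d\|^2+\frac34\sum_i\bar u_i\varphi_i\le\frac1{16},\qquad 
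\sum_iu_i^+\delta_i^+\le\frac12\sum_i\bar u_i\varphi_i\le\frac1{48}.$$

By (5), $\sum_i(u_i^+\nabla\ell_i^+-\bar u_i\nabla\ell_i)=-\nabla\Psi(w^+)=0$. So (8) holds after the step.

It follows from (8) that $u_iC_i(w)=1-\rho_i-u_i\delta_i>0$ at every iterate. In particular $\|x^+\|<1$, and operation 2 is one Lagrangian minimization over $B(0,1)$. Moreover,

$$0\le\sum_iu_i\ell_i(w^*)=\sum_iu_i\ell_i(w)+k(f^*-t)\le p+3+k(f^*-t).$$

At termination, therefore, $f(x)<t\le f^*+\varepsilon$. Since $f(x)\ge f^*-2$, the inequality $C_i(w)>0$ yields

$$c_i(x)\ge-(2+\varepsilon)/K\ge-\varepsilon.$$

The parameter $k$ has to grow by a factor of at most $32(p+1)(p+3)/\varepsilon^2\le(6P/\varepsilon)^2$. As $\ln(1+\eta)\ge1/(13\sqrt P)$, the bound follows. □

## 5 Exterior-point method with local minimizations

We now allow only balls of radius at most $r$, where $0<r\le R$. One more assumption is used.

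**Assumption B** There is $\lambda^*\ge0$ with $L(x,\lambda^*)\ge f^*$ for all $x$, and numbers $\Lambda_i\ge\max\{1,4\lambda_i^*\}$ are given.

Put

$$\mathcal B=2+p+GR/\varepsilon+R/r+\sum_i\Lambda_i,\qquad V(x)=\sum_i\Lambda_i\max\{0,-c_i(x)\}.$$

The method adds momentum as in [4,10]. The changes of the multipliers damp the motion in the metric of the barrier, much as the Hessian does in [2]. We use the parameters

$$\beta=\frac1{40},\qquad\theta=1-\beta,\qquad N=\max\{200\sqrt p,\ (2/r)^{2/3}\},\qquad r_0=2N^{-3/2}\le r,$$

$$k_0=\frac1{1+\sum_i\Lambda_i},\qquad\Gamma=\ln\frac8{\varepsilon k_0}>1,\qquad\gamma=\frac1{\beta^2\Gamma N^2}.$$

The state consists of a scaling parameter $k$, points $x$ and $z$, multipliers $u_i>0$, affine majorants $\ell_i\ge c_i$, and shifts $s_i>0$. An index set $I$ is carried along for the analysis. Initially $k=k_0$, $x=z=0$, $s_i=2$ and $I=\emptyset$. The function $\ell_i$ is a tangent to $c_i$ at $0$, and $u_i=\gamma/(c_i(0)+2)$. Note that $c_i(0)\ge-1$.

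For a step length $\eta\in(0,1/N]$ define

$$k^+=\frac k{1-\eta},\qquad a=\eta k^+,\qquad y=(1-\eta)x+\eta z,\qquad m_i=\min\{\theta u_i,\ a\Lambda_i\},$$

$$\Phi(\xi)=af(\xi)+\sum_im_i\big(\ell_i(\xi)-c_i(\xi)\big),\qquad d_i(\xi)=1-\frac{u_i}\gamma\big(\ell_i(\xi)+(1-\eta)s_i\big).$$

A *trial* is the Lagrangian minimization of

$$\Psi_\eta(\xi)=\Phi(\xi)+\frac1{2\eta}\|\xi-y\|^2+\frac\gamma2\|d(\xi)\|^2 \tag{10}$$

over $B(y,r_0)$. For its answer $x^+$ put

$$d=d(x^+),\qquad\varphi_i=\ell_i(x^+)-c_i(x^+),\qquad h=\frac{x^+-y}\eta,\qquad e=h+\nabla\Phi(x^+)-\sum_iu_id_i\nabla\ell_i.$$

We call an answer $x^+\in B(y,r_0)$ *$\tau$-accurate* if it is within $\tau$ of the minimizer and if $\|e\|\le\tau$ whenever $\|x^+-y\|\le r_0/2$. Exact answers are $0$-accurate. A trial is judged by the merit function

$$\nu=\frac{\|x^+-y\|^2}{\gamma\eta}+\|d\|^2+\sum_i\frac{m_i^2\varphi_i}{\gamma u_i}. \tag{11}$$

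By the choice of $\gamma$, the inequality $\nu\le\beta^2$ implies $\|x^+-y\|\le r_0/2$.

One step consists of the following operations.

1. Try $\eta=1/N$ and accept it if $\nu\le\beta^2$. This is a *full* step. Otherwise bisect $[0,1/N]$ until $\beta^2/2\le\nu\le\beta^2$, moving the right end when $\nu>\beta^2$ and the left end when $\nu<\beta^2/2$. This gives a *short* step.
2. Take $k^+$ and $x^+$ from the accepted trial, update each $(u_i,\ell_i)$ by (4), and put $z^+=z+h-e$.
3. Put $I^+=\{i:m_i=a\Lambda_i\}$ and
$$s_i^+=(1-\eta)s_i+\begin{cases}m_i\varphi_i/u_i^+,&i\in I^+,\\0,&i\notin I^+.\end{cases} \tag{12}$$

The method stops when $k\ge8/\varepsilon$.

By (12), the linearization error of a constraint with a large multiplier is absorbed in its shift. This is what allows the Lagrange multipliers $m_i/a$ in (10) to stay below $\Lambda_i$.

In this section the residuals are $\rho_i=\gamma-u_i(\ell_i(x)+s_i)$ and $\delta_i=\ell_i(x)-c_i(x)$. They vanish initially, and we maintain

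$$\rho_i\ge0,\qquad\sum_i\rho_i\le\frac{\gamma\beta^2}\theta,\qquad\sum_{i\notin I}u_i\delta_i\le\frac{2\gamma\beta^3}{\theta^2}. \tag{13}$$

The analysis rests on the potential

$$E=\frac12\|z-x^*\|^2+k(f(x)-f^*)+\sum_iu_i\ell_i(x^*)+\Pi,\qquad 
\Pi=k\Big(\frac12\sum_i\Lambda_is_i+\sum_{i\in I}\Lambda_i\delta_i\Big).$$

**Lemma 2** *Suppose that (13) holds.*

(1) *We have*
$$E\ge\tfrac12\|z-x^*\|^2+k\big(f(x)-f^*+\tfrac12V(x)\big),\qquad f(x)-f^*\ge-\tfrac14V(x). \tag{14}$$

(2) *If a trial is $\tau$-accurate with $\tau^2\le\gamma\beta^2N/50$ and has $\nu\le\beta^2$, then operations 2 and 3 preserve (13), and*
$$E^+-E\le\frac\gamma{9\eta}(\beta^2-4\nu). \tag{15}$$

*Proof* (1) We have

$$c_i(x)=(\gamma-\rho_i-u_i\delta_i)/u_i-s_i.$$

By (13) this is at least $-s_i$ for $i\notin I$, and at least $-s_i-\delta_i$ for $i\in I$. Hence $\Pi\ge kV(x)/2$. Together with $\ell_i(x^*)\ge0$, this proves the first inequality. The second follows from Assumption B.

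(2) Since $|d_i|\le\beta$, we have $m_i\le\theta u_i\le u_i^+$. Lemma 1 applies with $\sigma=(1-\eta)s_i$. By (7) and (12), $\rho_i^+=\gamma d_i^2$ for $i\in I^+$. For $i\notin I^+$ we have $m_i=\theta u_i$, and therefore

$$\rho_i^+=\gamma d_i^2+\frac{m_i^2\varphi_i}{\theta u_i},\qquad 
u_i^+\delta_i^+\le2\beta u_i\varphi_i=\frac{2\beta}{\theta^2}\,\frac{m_i^2\varphi_i}{u_i}.$$

Summing and using $\nu\le\beta^2$ gives (13) for the new state.

Let $T_f$ be the tangent to $f$ at $x^+$, and consider the affine function

$$A=aT_f-\sum_i(u_i^+\ell_i^+-u_i\ell_i).$$

By (5), $A$ equals the tangent to $\Phi$ at $x^+$ minus $\sum_iu_id_i\ell_i$. Thus $\nabla A=z-z^+$. With $\tilde z=z+h$ we obtain

$$\tfrac12\|z^+-x^*\|^2-\tfrac12\|z-x^*\|^2=A(x^*)-A(\tilde z)+\tfrac12\|e\|^2-\tfrac12\|h\|^2.$$

Since $T_f(x^*)\le f^*$ and $k^+-k=a$, it follows that

$$E^+-E\le\tfrac12\|e\|^2-\tfrac12\|h\|^2-A(\tilde z)+k^+f(x^+)-kf(x)+\Pi^+-\Pi. \tag{16}$$

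We first estimate $A(\tilde z)$. The identity $x^+=(1-\eta)x+\eta\tilde z$ gives

$$\eta A(\tilde z)=A(x^+)-(1-\eta)A(x).$$

The definitions of $d_i$ and $\rho_i$ give

$$u_i\big(\ell_i(x^+)-(1-\eta)\ell_i(x)\big)=-\gamma d_i+\eta\gamma+(1-\eta)\rho_i.$$

Using the convexity of $\Phi$, we get

$$\eta A(\tilde z)\ge\Phi(x^+)-(1-\eta)\Phi(x)+\gamma\|d\|^2-\eta\gamma\sum_id_i-(1-\eta)\sum_id_i\rho_i.$$

Here

$$\eta\sum_id_i\le\tfrac12\|d\|^2+\tfrac12\eta^2p\le\tfrac12\|d\|^2+\frac{\beta^2}{50},\qquad \sum_i|d_i|\rho_i\le\frac{\gamma\beta^3}\theta.$$

Consequently

$$\eta\big(A(\tilde z)-k^+f(x^+)+kf(x)\big)\ge\sum_im_i\big(\varphi_i-(1-\eta)\delta_i\big)+\frac\gamma2\|d\|^2-\gamma\Big(\frac{\beta^2}{50}+\frac{\beta^3}\theta\Big). \tag{17}$$

Next we estimate the change of $\Pi$. For $i\in I^+$ we have $\eta k^+\Lambda_i=m_i$, so (6) and (12) yield

$$\eta(\Pi^+-\Pi)=\sum_{i\in I^+}m_i\varphi_i\Big(1-\frac{m_i}{2u_i^+}\Big)-\eta k\sum_{i\in I}\Lambda_i\delta_i.$$

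The first sum can only increase if it is extended to all $i$. For $i\in I$ we use $(1-\eta)m_i\le\eta k\Lambda_i$. For $i\notin I$ we use $m_i\le\theta u_i$ and (13). The result is

$$\eta(\Pi^+-\Pi)\le\sum_im_i\big(\varphi_i-(1-\eta)\delta_i\big)-\sum_i\frac{m_i^2\varphi_i}{2u_i^+}+\frac{2\gamma\beta^3}\theta. \tag{18}$$

Finally, $u_i^+\le(1+\beta)u_i$ and $\frac12\|e\|^2\le\gamma\beta^2/(100\eta)$. Substituting (17) and (18) into (16) gives

$$E^+-E\le\frac\gamma\eta\left[\beta^2\Big(\frac1{100}+\frac1{50}+\frac{3\beta}\theta\Big)-\frac\nu{2(1+\beta)}\right].$$

Since $3\beta/\theta=1/13$, this implies (15). □

**Lemma 3** *There is an absolute constant $C_0$ with the following property. Suppose that all answers are $\tau$-accurate with $\tau\le\mathcal B^{-C_0}$, that $E\le2$ at all states reached so far, and that $k<8/\varepsilon$. Then all trial balls of the next step lie in $Q$, and operation 1 ends after $O(\ln\mathcal B)$ trials.*

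*Proof* We take $C_0$ large enough that $\tau\le1$ and Lemma 2 applies. By (14), $\|z-x^*\|\le2$ at all states so far. Each point $\tilde z=z^++e$ is then within distance 3 of $x^*$. The same holds for the convex combinations $x$ and $y$. Hence $B(y,r_0)\subset Q$.

Call a quantity *moderate* if it is at most $\mathcal B^C$ for an absolute constant $C$. The numbers $k,1/k,\gamma,1/\gamma$ and $N$ are moderate. Each $\ell_i$ is a convex combination of tangents at points of $Q$. Thus $\|\nabla\ell_i\|\le1$, and $0\le\ell_i-c_i\le20$ on $Q$.

The bound $\Pi\le E+k(f^*-f(x))\le2+3k$ shows that $s_i$ is moderate. Since $ks_i$ never decreases, $1/s_i$ is moderate too. The vector $z-\sum_iu_i\nabla\ell_i$ changes by $-a\nabla f(x^+)$ in each step, so $\|\sum_iu_i\nabla\ell_i\|$ is moderate. Using $\ell_i(x^*)\ge0$, we obtain

$$\sum_iu_is_i\le p\gamma-\sum_iu_i\ell_i(x)\le p\gamma+3\Big\|\sum_iu_i\nabla\ell_i\Big\|.$$

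Therefore every $u_i$ is moderate.

It follows that, up to a term independent of $\Delta$,

$$\eta\Psi_\eta(y+\Delta)=\tfrac12\|\Delta\|^2+\eta F(\eta,\Delta).$$

Here $F$ is convex in $\Delta$, and its absolute value and Lipschitz constant on $[0,1/N]\times B(0,r_0)$ are moderate. By strong convexity, the exact minimizers $\Delta(\eta)$ satisfy

$$\|\Delta(\eta)\|\le\mathcal B^C\eta,\qquad\|\Delta(\eta)-\Delta(\eta')\|^2\le\mathcal B^C|\eta-\eta'|.$$

For $0<\eta<\eta'$ the first bound gives

$$\left|\frac{\|\Delta(\eta')\|^2}{\eta'}-\frac{\|\Delta(\eta)\|^2}\eta\right|\le2\mathcal B^C\|\Delta(\eta')-\Delta(\eta)\|+\mathcal B^{2C}(\eta'-\eta).$$

Also $m_i^2/u_i$ is 2-Lipschitz as a function of $m_i\in[0,u_i]$. Let $\bar\nu(\eta)$ be the value of (11) for the exact answer. Then $\bar\nu$ is Hölder continuous on $[0,1/N]$, with exponent $1/2$ and a moderate constant. By (13),

$$\bar\nu(0)=\sum_i(\rho_i/\gamma)^2<\beta^2/2.$$

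Choose $J=O(\ln\mathcal B)$ so that $\bar\nu$ varies by at most $\beta^2/8$ on intervals of length $2^{-J}/N$. The step lengths tried in the first $J$ bisections are at least $2^{-J}/N$. For $C_0$ large enough, their computed values of $\nu$ differ from $\bar\nu$ by at most $\beta^2/8$. If none of these trials were accepted, the values of $\bar\nu$ at the ends of the last interval would differ by more than $\beta^2/4$. This is a contradiction. □

**Theorem 2** *Under Assumptions A and B the method finds an $\varepsilon$-solution after*

$$O\Big(\big(\sqrt p+(R/r)^{2/3}\big)\ln^2\mathcal B\Big) \tag{19}$$

*Lagrangian minimizations, each with a quadratic $q$ and a ball of radius at most $r$. In the scaled variables, $\mathcal B^{-C_0}$-accurate answers suffice.*

*Proof* Initially $f(0)-f^*\le1$ and $u_i\ell_i(x^*)\le\gamma$. Hence

$$E\le\tfrac32+p\gamma\le\tfrac32+\tfrac1{25}.$$

A full step multiplies $k$ by at least $e^{1/N}$, so there are at most $\lceil\Gamma N\rceil\le2\Gamma N$ full steps. By (15), each increases $E$ by at most

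$$\gamma\beta^2N/9=1/(9\Gamma N).$$

Each short step decreases $E$ by at least the same amount. By induction $E\le2$ throughout, and Lemma 3 applies at every step. Since $E\ge0$ by (14), there are at most $18\Gamma N$ short steps. This proves (19).

The final point lies in $Q$, as in the proof of Lemma 3. By (14), it satisfies $f(x)-f^*+V(x)/2\le\varepsilon/4$ and hence $V(x)\le\varepsilon$. Since $\Lambda_i\ge1$, it is an $\varepsilon$-solution. □

For smooth data, a trial can be carried out with a single matrix, in the manner of [4].

**Corollary 1** *Let Assumptions A and B hold, and let $f,c_i\in C^2$. Suppose that for some $r\in(0,R]$*

$$\nabla^2_{xx}L(\xi,\lambda)\preceq2\nabla^2_{xx}L(y,\lambda)+\frac\varepsilon{8R^{2/3}r^{4/3}}I_n \tag{20}$$

*whenever $0\le\lambda\le\Lambda$, $\xi,y\in Q$ and $\|\xi-y\|\le r$. Then an $\varepsilon$-solution can be found with the number of evaluations of $\nabla^2_{xx}L$ bounded by (19). Each is followed by $O(\ln\mathcal B)$ first-order evaluations of the data and $O(\ln\mathcal B)$ minimizations over a ball of convex quadratics with one fixed matrix.*

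*Proof* Consider a trial and put $H=\nabla^2\Psi_\eta(y)$. We have $\nabla^2\Phi=a\nabla^2_{xx}L(\cdot,m/a)$ with $m/a\le\Lambda$, and

$$\eta a\le\frac{16}{\varepsilon N^2}\le\frac{8r^{4/3}}\varepsilon.$$

Applying (20) in both directions gives $\frac12H\preceq\nabla^2\Psi_\eta\preceq2H$ on $B(y,r_0)$. Starting from $\xi_0=y$, let $\xi_{j+1}$ minimize

$$\langle\nabla\Psi_\eta(\xi_j),\xi-\xi_j\rangle+\langle H(\xi-\xi_j),\xi-\xi_j\rangle$$

over the ball. This quadratic is an upper bound for $\Psi_\eta(\xi)-\Psi_\eta(\xi_j)$. If $\bar\xi$ is the exact answer, the value of the quadratic at $\xi_j+\frac14(\bar\xi-\xi_j)$ is at most $\frac14(\Psi_\eta(\bar\xi)-\Psi_\eta(\xi_j))$. Thus each iteration multiplies the error in value by at most $3/4$.

For the step lengths that are tried, $\|\nabla\Psi_\eta\|$ is moderate on the ball, and so is the initial error. The norm $\|H\|$ is moderate as well, because $\nabla^2\Psi_\eta\succeq H/2$ along every diameter. Since $\Psi_\eta$ is 1-strongly convex, $O(\ln\mathcal B)$ iterations bring $\|\xi_j-\bar\xi\|$ below any fixed negative power of $\mathcal B$. If $\|\xi_j-y\|\le r_0/2$, then $\bar\xi$ is interior and $\|e\|\le2\|H\|\,\|\xi_j-\bar\xi\|$. The answer therefore has the accuracy required in Theorem 2. □

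One spectral decomposition of $H$ reduces each of these quadratic problems to a scalar equation.

**Remark 1** Condition (20) covers the following classes. The hypotheses are assumed on $\mathbb R^n$, $r$ is capped at $R$, and logarithmic factors are omitted.

(a) Let each of $g=f,-c_1,\dots,-c_p$ be quasi-self-concordant [3], that is,
$$|D^3g[v,w,w]|\le M\|v\|D^2g[w,w].$$
Then $\nabla^2g(\xi)\preceq e^{M\|\xi-y\|}\nabla^2g(y)$, and (20) holds with $r=(\ln2)/M$. The bound is $\sqrt p+(MR)^{2/3}$, with $\varepsilon$ and $\Lambda$ only in the logarithms. This includes geometric programs in convex form, with any number of monomials, whose exponent vectors have norm at most $M/2$.

(b) Let the third derivative of $L(\cdot,\lambda)$ be $M$-Lipschitz for $0\le\lambda\le\Lambda$. As in [11], add the expansions of the Hessian at $y\pm v$ and use convexity. This gives
$$\nabla^2_{xx}L(y+v,\lambda)\preceq2\nabla^2_{xx}L(y,\lambda)+M\|v\|^2I_n.$$
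The bound is $\sqrt p+(MR^4/\varepsilon)^{1/5}$.

(c) Let $\nabla^2_{xx}L(\cdot,\lambda)$ be Hölder continuous with exponent $\alpha\in[0,1]$ and constant $M$ for $0\le\lambda\le\Lambda$. The bound is $\sqrt p+(MR^{2+\alpha}/\varepsilon)^{2/(4+3\alpha)}$.

In case (b), and in case (c) with $\alpha=1$, the exponent of $\varepsilon$ matches the deterministic lower bounds for unconstrained problems [1].

## 6 Lower complexity bounds

In this section a method may be randomized and may use any function $q$ allowed in (2). It may also receive all derivatives of the data at each point $x^+$. We say that it *fails* on a problem if it returns an $\varepsilon$-solution with probability less than $1/2$.

**Theorem 3** *In each of the following cases, for all sufficiently large $n$, every method of the stated kind fails on some problem that satisfies Assumption A and has $f=0$ and $c_i\in C^\infty$.*

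(1) *We have $p\ge81$ and $GR/\varepsilon\ge p^2$, and the method makes at most $D/8$ Lagrangian minimizations, where*
$$D=\left\lfloor\min\Big\{\frac p2,\ \frac{\sqrt p}{24}\ln\frac{GR}\varepsilon\Big\}\right\rfloor.$$

(2) *We have $\varepsilon\le Gr$, and the method makes fewer than $D=\lfloor(R/(4r))^{2/3}\rfloor$ Lagrangian minimizations, all over balls of radius at most $r$.*

*Proof* It suffices to construct a random problem on which every deterministic method succeeds with probability less than $1/2$. Averaging over the random choices of a method then gives the theorem.

Let $v_1,\dots,v_D$ be a uniformly random orthonormal system in $\mathbb R^n$, and write $\xi_t=\langle v_t,x\rangle$. For a number $\tau>0$ specified below, let $S$ be the convolution of $\max\{0,s-\tau\}$ with a smooth even probability density supported in $[-\tau,\tau]$. Then $S$ is smooth and convex, $0\le S'\le1$, and

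$$S(s)=0\ \ (s\le0),\qquad S'(s)=1\ \ (s\ge2\tau),\qquad s-\tau\le S(s)\le\max\{0,s\}.$$

We use the following consequence of Chebyshev's inequality. Suppose that $x\in Q$ is determined by $v_1,\dots,v_j$ and by variables independent of the whole system. Then for $s>j$, conditionally on these data,

$$\Pr\{|\langle v_s,x\rangle|\ge\tau\}\le\frac{25}{(n-D)\tau^2}. \tag{21}$$

*The problem for case* (1). Here $D\ge3$. Put

$$\delta=\frac4{\sqrt p},\qquad\kappa=\frac{\delta^2}2=\frac8p,\qquad\tau=3\varepsilon,\qquad a_t=\sqrt\delta\,(1-\delta)^t,\qquad\xi_0=a_0.$$

Since $\delta\le4/9$ and $\varepsilon^{-1/2}\ge p\ge3p^{3/4}$,

$$\Big(\frac{1+\delta}{1-\delta}\Big)^D\le e^{3\delta D}\le\varepsilon^{-1/2}\le\frac{\delta^{3/2}}{8\tau}.$$

Hence

$$a_D\ge\frac{8\tau}\delta(1+\delta)^D. \tag{22}$$

Let $h_0=0$, and for $t=1,\dots,D$ define the convex functions

$$h_t=\kappa\sum_{s=1}^t\big(S(\xi_s-\tau)-a_s\big),\qquad A_t=h_{t-1}+\xi_{t-1}-\xi_t-\delta a_{t-1}.$$

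Write $h=h_D$. Choose distinct indices $i_1,\dots,i_D\in\{1,\dots,p\}$ uniformly at random, independently of the vectors. Put $c_i=-g_i/3$, where

$$g_{i_t}=h+S(A_t-h),\qquad g_i=h\ \text{ for all other }i.$$

The function $(h,A)\mapsto h+S(A-h)$ is convex, and its partial derivatives are nonnegative with sum 1. Thus $g_i$ is convex and

$$\|\nabla g_i\|\le\kappa\sqrt D+\sqrt2\le3.$$

The point $x^*=\sum_{t=1}^Da_tv_t$ has norm at most 1. All $h_t$ and $A_t$ are nonpositive there, and $g_{i_t}\le\max\{h,A_t\}$. So $x^*$ is feasible and Assumption A holds.

*Every $\varepsilon$-solution has $\xi_D\ge\tau$.* At such a point $A_t-\tau\le g_{i_t}\le\tau$. Put $b_t=a_t-\xi_t+2\tau$. Then $A_t=h_{t-1}+b_t-b_{t-1}$ and $S(\xi_s-\tau)-a_s\ge-b_s$. Therefore

$$b_0=2\tau,\qquad b_t\le b_{t-1}+\kappa\sum_{s=1}^{t-1}b_s+2\tau.$$

By induction $b_t\le(4\tau/\delta)(1+\delta)^t$. Indeed, the induction step reduces to

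$$(1+\delta)^{t-1}+\frac\delta2\big((1+\delta)^t-(1+\delta)\big)+\frac\delta2\le(1+\delta)^t,$$

which holds because $1+\delta\le2$. By (22), $\xi_D=a_D-b_D+2\tau\ge\tau$.

*Truncated problems.* For $1\le j\le D$, define $g^{(j)}$ by deleting from $h$ the terms $S(\xi_s-\tau)$ with $s>j$, and by deleting the terms $S(A_t-h)$ with $t>j$. All constants $a_s$ are retained. The functions $g_i^{(j)}$ depend only on the pairs $(v_t,i_t)$ with $t\le j$.

We claim that $g=g^{(j)}$ in a neighborhood of any point at which

$$\xi_j\le3\tau,\qquad|\xi_s|<\tau\quad\text{for }s>j. \tag{23}$$

The terms deleted from $h$ vanish near such a point. So do the other deleted terms, since for $t>j$, by (22),

$$A_t-h<4\tau-\delta a_{t-1}+\kappa\sum_{s=t}^Da_s\le4\tau-\frac{\delta a_t}2\le0.$$

*A simulated run.* We expose the pairs $(v_t,i_t)$ in order and answer the method from the truncated problems. Each query is then determined by the pairs already exposed.

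Given a query with multipliers $m_i$, we expose new pairs until we reach the first new $j$ with

$$m_{i_j}\le\kappa\sum_{i\notin\{i_1,\dots,i_j\}}m_i. \tag{24}$$

We return the minimizer $x^{(j)}$ of (2) for the data $g^{(j)}$, with the values and derivatives of these data. The simulation is abandoned if the $D$th pair is exposed.

Each new index is uniform among at least $p/2$ unused indices. An index that violates (24) carries more than the fraction $\kappa/(1+\kappa)$ of their total multiplier. There are fewer than $1+1/\kappa\le p/4$ such indices. Hence every exposure ends the current query with conditional probability at least $1/2$.

The expected total number of exposures is therefore at most twice the number of queries, which is at most $D/4$. By Markov's inequality, the simulation is abandoned with probability at most $1/4$.

*The simulated answers are the true ones.* Consider a query answered at level $j$, and write

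$$\tfrac13\sum_im_ig_i^{(j)}=F(\xi_1,\dots,\xi_j).$$

For $\xi_j\ge3\tau$, the derivative of $g_i^{(j)}$ in $\xi_j$ equals $\kappa$ if $i\notin\{i_1,\dots,i_j\}$. It is nonnegative if $i=i_t$ with $t<j$, and it is at least $-1$ if $i=i_j$. By (24), $F$ is nondecreasing in $\xi_j$ on $[3\tau,\infty)$.

Let $\hat x$ minimize the convex function

$$\hat\Psi=q+F(\xi_1,\dots,\xi_{j-1},3\tau)$$

over the ball of the query. The level $j$ and the point $\hat x$ are determined without using $v_j$. By (21), $\langle v_j,\hat x\rangle<\tau$ except on an event of small probability.

Suppose that this inequality holds and that $\langle v_j,x^{(j)}\rangle>3\tau$. Then the segment from $\hat x$ to $x^{(j)}$ contains a point $x'\ne x^{(j)}$ with $\langle v_j,x'\rangle=3\tau$. Convexity of $\hat\Psi$ and monotonicity of $F$ give

$$(q+F)(x')=\hat\Psi(x')\le\hat\Psi(x^{(j)})\le(q+F)(x^{(j)}).$$

This contradicts the uniqueness of the minimizer. Thus $x^{(j)}$ satisfies the first condition in (23). By (21), it also satisfies the second, except on an event of small probability. The true and truncated data then agree near $x^{(j)}$. By convexity, $x^{(j)}$ is the true minimizer, and the whole answer is correct.

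If the simulation is not abandoned, its output is determined without $v_D$. An output outside $Q$ is not an $\varepsilon$-solution. An output in $Q$ has $\xi_D<\tau$, except with the probability in (21).

We have used (21) at most $(D+1)^2$ times. For

$$n>D+100(D+1)^2/\tau^2$$

the exceptional events have total probability less than $1/4$. So with probability greater than $1/2$ the real run coincides with the simulated one and does not produce an $\varepsilon$-solution. This proves (1).

*Case* (2). This is the chain argument behind the lower bound in [4], adapted to our model. We may assume $D\ge1$. Put $b=\frac12D^{-3/2}\ge2r$, $\tau=b/4$ and $\xi_0=2Db$. Define

$$g=\sum_{t=1}^DS(\xi_{t-1}-\xi_t-b),\qquad c_1=\dots=c_p=-g/\sqrt D.$$

The functions $c_i$ are concave and 1-Lipschitz. The point $\sum_{t=1}^D(2D-t)b\,v_t$ is feasible and has norm at most 1. At an $\varepsilon$-solution,

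$$\xi_0-\xi_D-D(b+\tau)\le g\le\sqrt D\,r\le Db/2,$$

so $\xi_D\ge\tau$.

We answer the $j$th query using only the first $j$ terms of $g$. The center $y$ of its ball is determined by $v_1,\dots,v_{j-1}$, and the answer is determined by $v_1,\dots,v_j$. Outside the exceptional events of (21), the answer satisfies $\xi_j<\tau+r$ and $|\xi_s|<\tau$ for $s>j$. Since $2\tau+r\le b$, the omitted terms vanish near this point, and the answer is the true one.

After fewer than $D$ queries, the output is determined without $v_D$. We conclude as in case (1). □

These problems satisfy Assumption B with $\lambda^*=0$ and $\Lambda_i=1$. Combining the three theorems gives the main result.

**Corollary 2** *Let $p\ge81$ and $GR/\varepsilon\ge p^2$, and let $n$ be sufficiently large. The following statements hold both for deterministic methods and for randomized methods with success probability at least $1/2$.*

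(1) *If $GR/\varepsilon\le e^{\sqrt p}$, the worst-case number of Lagrangian minimizations needed under Assumption A is*
$$\Theta\Big(\sqrt p\,\ln\frac{GR}\varepsilon\Big).$$

(2) *If the radius of the balls is limited to $r$, where $\varepsilon/G\le r\le R$, the worst-case number needed under Assumptions A and B is $\sqrt p+(R/r)^{2/3}$, up to a factor $O(\ln^2\mathcal B)$.*

## 7 Concluding remarks

The subproblem behind the EPM, a Lagrangian plus a quadratic, is sufficient for a global method on every convex problem that satisfies Assumption A. The quadratic term reduces the factor $p$ of dual cutting-plane methods to $\sqrt p$. In the range of Corollary 2, more elaborate explicit terms give no further gain in the worst case. This applies, for example, to linearized constraints, bundles of cuts, and barriers built from them.

The results have several limits. Theorem 1 counts exact minimizations and says nothing about the cost of each. That cost is addressed only under the smoothness condition of Corollary 1. The problems in Theorem 3 have high dimension and large higher derivatives, so they do not show that the term $\sqrt p$ is necessary for a fixed constant $M$ in Remark 1. When $\ln(GR/\varepsilon)$ is much larger than $\sqrt p$, our lower bound stays at order $p$ and no longer matches Theorem 1.

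Convexity is used throughout, because the tangents must be majorants of the constraints. The global analysis of the EPM for nonconvex problems with nonlinear equations, proposed in [6], is not addressed here.
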